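\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Sharp Quantitative Identifiability for Independent Component\\ Analysis with Arbitrary Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent component analysis (ICA) rests on the Kac--Bernstein and Darmois--Skitovich theorems, by which mixing independent non-Gaussian sources creates dependence. We determine how much dependence it must create. The mutual information of the outputs is at least a universal constant times the squared distance from the mixing matrix to a signed permutation, with each column weighted by the squared Hellinger distance from its source to the Gaussian family. The bound is global, its constant does not depend on the dimension, and it is attained up to a constant for every orthogonal matrix. The sources may be heavy-tailed, multimodal, or have any number of vanishing cumulants. The main step is a stability theorem for the scalar entropy power inequality that is linear in the deficit and requires neither log-concavity nor a Poincar\'e inequality. We deduce guarantees for likelihood-based ICA and for causal direction, and a sample complexity linear in the dimension for whitened sources with only two moments.
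\end{abstract}

\section{Introduction}
\subsection{Independent component analysis}
In ICA one observes $X=AS$, where $A\in\R^{d\times d}$ is invertible and the sources $S_1,\dots,S_d$ are independent. Both $A$ and the laws of the sources are unknown. The task is to find a matrix $W$ for which $WX$ returns the sources, up to order and scale. The model is a basic example of identifiable representation learning, and it underlies linear non-Gaussian causal discovery \citep{shimizu}.

Identifiability comes from a characterization of the Gaussian law. If two independent variables remain independent after a rotation by $\pi/4$, they are Gaussian \citep{kac,bernstein}. \citet{darmois} and \citet{skitovich} extended this to general linear forms. \citet{comon} deduced that, when at most one source is Gaussian, the mutual information of the coordinates of $WX$ vanishes only if $WA$ is a scaled permutation. Mutual information has since been the reference objective for ICA. It is also the population loss of maximum likelihood when the source laws are fitted freely \citep{cardoso}.

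A learner never makes this objective exactly zero, and Comon's theorem says nothing about a small positive value. This leaves the following problem: \emph{if the outputs have mutual information $\varepsilon$, how far can $WA$ be from a permutation, and which feature of the sources governs the answer?}

\subsection{Context of This Work}
The dependence of identifiability on the distance to Gaussianity was raised by \citet{sokol}, who studied contaminated Gaussian sources. Non-asymptotic guarantees for ICA typically assume that a cumulant of fixed order is bounded away from zero and that higher moments are bounded \citep{gvx,auddy}. Such conditions cover only part of the class to which Comon's theorem applies.

The obstacle to a general answer is a stability problem. For an orthogonal matrix, the mutual information is a sum of deficits in the Shannon--Stam form of the entropy power inequality, one for each row. Explicit lower bounds on this deficit are known under a Poincar\'e inequality \citep{bbn,jb} or under log-concavity \citep{bn,cfp,em}. Without such assumptions, \citet{cfp} showed that the deficit controls neither the quadratic Wasserstein distance nor the relative entropy to a Gaussian. For general laws, the results we know of give no rate \citep{carlen,gk}. \emph{We show that the deficit controls the squared Hellinger distance to the nearest Gaussian with a universal constant, and that this distance is the right measure of non-Gaussianity for ICA.}

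\subsection{Our Contributions}
Let $\delta_j$ be the Hellinger distance from the law of $S_j$ to the Gaussian family. Our only standing assumption is that $\E\log(1+|S_j|)$ is finite, and no constant depends on its value.
\begin{enumerate}
\item We prove linear stability of the scalar Shannon--Stam inequality in squared Hellinger distance, uniformly in the mixing weights (Theorem~\ref{thm:epi}).
\item We prove that the mutual information of $BS$ is at least $c\min_\Pi\sum_j\delta_j^2\|(B-\Pi)e_j\|^2$, where $\Pi$ ranges over signed permutations (Theorem~\ref{thm:ica}). This holds for all orthogonal $B$, and for all invertible $B$ once the scales are fixed.
\item We show that the bound is sharp up to a universal constant, for every dimension, every orthogonal matrix and every profile $(\delta_j)$ (Theorem~\ref{thm:sharp}).
\item We derive consequences for maximum likelihood, for causal direction, and for estimation from $O(d)$ samples (Corollaries~\ref{cor:lik}--\ref{cor:sample}).
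\end{enumerate}

\subsection{Related Works}
The use of the entropy power inequality to justify entropy as a contrast goes back to \citet{donoho}. Information-theoretic proofs of the exact Kac--Bernstein theorem are discussed by \citet{ryu}. Its stability has been studied through distribution functions \citep{meshalkin} and characteristic functions \citep{mahvari}. These distances do not see the fine structure of a law, whereas the Hellinger distance does.

On the statistical side, \citet{chen} obtain asymptotic efficiency for fixed smooth sources, and \citet{samworth} prove consistency of a nonparametric maximum likelihood estimator. \citet{anderson} give a polynomial-time algorithm for heavy-tailed sources. \citet{goyalshetty} use entropy to find non-Gaussian subspaces under sub-Gaussian tails and a moment gap. \citet{auddy} obtain the optimal rate in dimension and sample size under moment and kurtosis conditions.

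Our proof starts from the change of variables in the transport proof of the entropy power inequality by \citet{rioul}, which is related to the proof of Young's inequality by \citet{barthe}. \citet{cfp} used Rioul's argument to prove stability for uniformly log-concave laws. They retain an average under the law of the data, which does not see gaps in the support. We retain the entire deficit, and the new part of the argument is the control of these gaps. The form of Theorem~\ref{thm:epi} parallels the $L^2$ stability of the logarithmic Sobolev inequality proved by \citet{deffl}. We do not use that result.

\section{Preliminaries}
\paragraph{Notation}
The standard Gaussian density and distribution function are $\gamma$ and $\Phi$, and $\bar\Phi=1-\Phi$. The letters $c,C$ denote positive universal constants, and $u\lesssim v$ means $u\le Cv$. For a density $p$ and a set $U$ we write $p(U)=\int_Up$. Inside a distance or a divergence, a random variable stands for its law.

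\paragraph{Entropy and Mutual Information}
If $\E\log(1+|X|)<\infty$, the differential entropy is well defined in $[-\infty,\infty)$, because
\begin{equation}\label{eq:cauchy}
h(X)=\E\log\big(\pi(1+X^2)\big)-\KL(X\,\|\,\mathrm{Cauchy}).
\end{equation}
The mutual information $I(Y)$ of a random vector is the relative entropy of its law with respect to the product of its marginals. It equals the minimum of $\KL(Y\|Q)$ over product measures $Q$.

\paragraph{The Shannon--Stam Inequality}
For independent $S_j$ with finite entropies and a unit vector $w$,
\begin{equation}\label{eq:stam}
\Delta(w;S):=h\Big(\sum_jw_jS_j\Big)-\sum_jw_j^2h(S_j)\ \ge\ 0.
\end{equation}
This is equivalent to the entropy power inequality \citep{dct}. We call $\Delta$ the \emph{deficit}.

\section{Main Results}
\subsection{Evaluation Metrics: Non-Gaussianity and Separation Error}
The Hellinger distance is given by $H^2(P,Q)=\int(\sqrt{\mathrm{d}P}-\sqrt{\mathrm{d}Q})^2\in[0,2]$. It dominates the total variation distance. We measure non-Gaussianity by
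\[
\delta(X)=\inf_{m\in\R,\ \sigma\ge0}H\big(X,\cN(m,\sigma^2)\big),\qquad \delta_j=\delta(S_j),
\]
where point masses count as Gaussian. The quality of an unmixing matrix $W$ depends on $B=WA$. Its \emph{separation error} is
\begin{equation}\label{eq:err}
\cE(B)=\min_\Pi\sum_{j=1}^d\delta_j^2\,\|(B-\Pi)e_j\|^2,
\end{equation}
with the minimum taken over signed permutation matrices. Gaussian sources receive weight zero, as they must. If every $\delta_j$ is at least $\delta$, then $\cE(B)\ge\delta^2\min_\Pi\|B-\Pi\|_F^2$.

\subsection{Mutual Information Controls the Separation Error}
\begin{assumption}\label{ass}
The sources are independent real random variables with $\E\log(1+|S_j|)<\infty$.
\end{assumption}

We first state the result for two variables.

\begin{theorem}\label{thm:epi}
Let $X,Y$ satisfy Assumption~\ref{ass} and have finite entropies. For all $\alpha,\beta>0$ with $\alpha^2+\beta^2=1$,
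\begin{multline*}
h(\alpha X+\beta Y)-\alpha^2h(X)-\beta^2h(Y)\\
\ge\ c\,\alpha^2\beta^2\inf_{m,m'\in\R,\ \sigma>0}\Big[H^2\big(X,\cN(m,\sigma^2)\big)+H^2\big(Y,\cN(m',\sigma^2)\big)\Big].
\end{multline*}
\end{theorem}

\begin{proof}[Proof Outline]
Let $a$ and $b$ be the increasing maps that send $X$ and $Y$ to standard Gaussians. Appendix~\ref{app:identity} writes the deficit as a sum of two divergences. They force $a'(x)$ and $b'(y)$ to be close to one function $\rho(x,y)$, which varies slowly along the lines $\alpha x+\beta y=\mathrm{const}$. By independence, $a'(X)$ is then close to a constant with high probability.

This is not yet enough. A Gaussian that has been cut into pieces, with the pieces moved apart, also has constant $a'(X)$. To exclude the gaps, we carry a lower bound on $a'$ along the lines. This works over any distance on which the density of $Y$ is nearly invariant under translation. It implies that the density of $X$ is nearly invariant over the same distance with a better constant, and the same holds with the roles exchanged. A continuity argument in the distance reaches scale one. The gaps then have small total weight, and integrating $a'$ finishes the proof. The details are in Appendix~\ref{app:epi}.
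\end{proof}

The next theorem answers the question of the introduction.

\begin{theorem}\label{thm:ica}
Let $S_1,\dots,S_d$ satisfy Assumption~\ref{ass}. Suppose that either
\begin{enumerate}
\item[(a)] $B$ is orthogonal, or
\item[(b)] $B$ is invertible with rows of unit norm, and the sources have the same finite entropy.
\end{enumerate}
Then
\begin{equation}\label{eq:main}
I(BS)\ \ge\ \log\frac1{|\det B|}+c\sum_{i,j}\delta_j^2B_{ij}^2(1-B_{ij}^2)\ \ge\ c'\,\cE(B),
\end{equation}
where $c,c'>0$ are universal.
\end{theorem}

Case (a) includes whitened ICA and does not require densities. In case (b), the two normalizations only fix the scales of the sources and of the outputs, which are not identifiable. Thus (b) covers every invertible mixture of sources with finite entropies. Taking $d=2$ in (a) gives a linear stability estimate for the Kac--Bernstein theorem:
\[
I(X\cos\theta+Y\sin\theta\,;\,Y\cos\theta-X\sin\theta)\ \ge\ c\,\sin^2(2\theta)\,\big(\delta(X)^2+\delta(Y)^2\big).
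\]

\begin{proof}[Proof Outline]
The mutual information equals $-\log|\det B|$ plus the deficits of the rows. In each row, we sort the coefficients and apply Theorem~\ref{thm:epi} to disjoint pairs of neighbours. The gains add, so no factor of $d$ is lost. The determinant keeps the column norms near one, which lets us round $B$ to a signed permutation. See Appendix~\ref{app:ica}.
\end{proof}

\subsection{A Matching Upper Bound}
\begin{theorem}\label{thm:sharp}
For every $d$ and every $t\in[0,1]^d$, there are independent sources with mean zero, unit variance, smooth densities and $ct_j\le\delta_j\le Ct_j$, such that
\[
I(BS)\le C\,\cE(B)\qquad\text{for all orthogonal }B.
\]
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. Together, Theorems~\ref{thm:ica} and~\ref{thm:sharp} identify $\cE(B)$, up to universal constants, as the least dependence that a rotation $B$ can create among sources with these levels of non-Gaussianity.

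\subsection{Consequences for Learning}
The first corollary turns the excess log-loss of any fitted ICA model into a bound on its unmixing matrix. The fitted source laws are arbitrary.

\begin{corollary}\label{cor:lik}
Let $X=AS$, and let $Q$ be any law under which the coordinates of $Wx$ are independent. If $S$ and $B=WA$ satisfy the hypotheses of Theorem~\ref{thm:ica}, then $\cE(WA)\le C\,\KL(X\|Q)$.
\end{corollary}

Likelihood ratios are also used to decide which of two variables causes the other \citep{hs}. The second corollary bounds their population margin.

\begin{corollary}\label{cor:causal}
Let $S_1,S_2$ satisfy Assumption~\ref{ass} and be scaled to the same finite entropy. Let $X_1=S_1$ and $X_2=\alpha S_1+\beta S_2$, where $\alpha^2+\beta^2=1$ and $\beta\ne0$. Let $Q$ be any reversed linear model, that is, a law under which $x_2$ and $x_1-\theta x_2$ are independent for some $\theta$. Then
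\[
\KL(X\|Q)\ge c\,\alpha^2\beta^2(\delta_1^2+\delta_2^2).
\]
\end{corollary}

A finite sample cannot reveal non-Gaussianity at arbitrarily fine scales. For estimation we therefore use $\tilde\delta_j=\delta(S_j+G)$, with $G$ an independent standard Gaussian, and write $\tilde\cE$ for \eqref{eq:err} with these weights. Given i.i.d.\ samples $x_1,\dots,x_n$ of $X$, put $L=(n/d)^{1/6}$. For a unit vector $w$, clip the numbers $w^Tx_k$ to $[-L,L]$, convolve their empirical law with $\cN(0,1)$, and let $\hat h(w)$ be the entropy of the result.

\begin{corollary}\label{cor:sample}
Let $X=AS$ with $A$ orthogonal, and let the sources be independent and centered with variances at most one. Let $\hat W$ minimize $\sum_i\hat h(w_i)$ over orthogonal matrices with rows $w_i$. If $n\ge Cd$, then with probability at least $1-e^{-d}$,
\[
\frac1d\,\tilde\cE(\hat WA)\le C\Big(\frac dn\Big)^{1/3}\log\frac nd .
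\]
\end{corollary}

The three corollaries are proved in Appendix~\ref{app:cors}.

\subsection{Discussion}
\paragraph{Negentropy and kurtosis}
These are the usual measures of non-Gaussianity in ICA, and neither can replace $\delta_j^2$ in Theorem~\ref{thm:ica}. We adapt the example of \citet{cfp}. Let $S_1,S_2$ have the unit-variance law
\[
(1-\epsilon)\,\cN\big(0,\tfrac12\big)+\epsilon\,\cN\big(0,\tfrac{1+\epsilon}{2\epsilon}\big).
\]
Conditioning on the mixture labels shows that every unit-norm combination of $S_1,S_2$ has entropy $h(\cN(0,\frac12))+O(\epsilon\log\frac1\epsilon)$. So $I(BS)=O(\epsilon\log\frac1\epsilon)$ for every rotation $B$. Yet as $\epsilon\to0$ the negentropy tends to $\frac12\log2$ and the kurtosis diverges. Both measures compare the source with the Gaussian of the same variance, while the source is close to a different Gaussian.

\paragraph{Extracting one source}
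Lemma~\ref{lem:row} below treats a single row. For identically distributed sources it reads
\[
h(w^TS)-h(S_1)\ge c\,\delta_1^2\big(1-\|w\|_4^4\big).
\]
This is a quantitative form of the principle behind minimum entropy deconvolution \citep{donoho}.

\paragraph{Limitations}
The constants are effective, but our proof makes them very small. The estimator in Corollary~\ref{cor:sample} solves a non-convex problem, and we make no claim about its running time. Its sample complexity is linear in $d$, but its rate in $n$ is slower than the rates available under kurtosis and moment conditions.

\section{Conclusion and Future Work}
We have determined, up to universal constants, how strongly mutual information identifies the ICA model. The answer is quadratic in the distance to a permutation and in the Hellinger distance of the sources from Gaussianity. It does not involve the dimension, the tails or the smoothness of the sources.

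Three questions remain. Our proof of Theorem~\ref{thm:epi} uses the order of the real line, and a version for random vectors would extend the results to independent subspace analysis. Replacing $I(BS)$ by the Hellinger distance to the product measures would give guarantees under contamination. Finally, we do not know the optimal rate in $n$ under the assumptions of Corollary~\ref{cor:sample}.

\clearpage
\appendix
\section{The deficit as a sum of divergences}\label{app:identity}
In this appendix and the next, $X,Y,\alpha,\beta$ are as in Theorem~\ref{thm:epi}. We put $Z=\alpha X+\beta Y$ and $\Delta=h(Z)-\alpha^2h(X)-\beta^2h(Y)$. The densities of $X,Y,Z$ are $p,q,r$.

\subsection{Reduction to Smooth Densities}
Add independent $\cN(0,t)$ noises to $X$ and $Y$, and call the results $X_t,Y_t$. Then $h(X_t)\ge h(X)$ and $h(Y_t)\ge h(Y)$. The variable $Z_t=\alpha X_t+\beta Y_t$ is $Z$ plus an $\cN(0,t)$ noise. In \eqref{eq:cauchy}, the function $\log(1+x^2)$ is Lipschitz and the relative entropy is weakly lower semicontinuous, so $\limsup_{t\to0}h(Z_t)\le h(Z)$. The deficit of $(X_t,Y_t)$ therefore has upper limit at most $\Delta$. The densities of $X_t,Y_t$ converge to $p,q$ in $L^1$, hence in Hellinger distance. It thus suffices to prove Theorem~\ref{thm:epi} when $p,q,r$ are smooth, bounded and strictly positive, which we now assume.

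\subsection{The Identity}
Let $a(x)=\Phi^{-1}(\mathbb P(X\le x))$ and $b(y)=\Phi^{-1}(\mathbb P(Y\le y))$. These are increasing diffeomorphisms of $\R$, and
\[
p=\gamma(a)\,a',\qquad q=\gamma(b)\,b'.
\]
Define
\[
\rho(x,y)=\frac{r(\alpha x+\beta y)}{\gamma\big(\alpha a(x)+\beta b(y)\big)}.
\]

\begin{lemma}\label{lem:id}
We have
\begin{multline*}
\alpha^2\iint\gamma(a(x))\,q(y)\Big(\sqrt{a'(x)}-\sqrt{\rho(x,y)}\Big)^2\dd x\dd y\\
+\beta^2\iint p(x)\,\gamma(b(y))\Big(\sqrt{b'(y)}-\sqrt{\rho(x,y)}\Big)^2\dd x\dd y\ \le\ \Delta .
\end{multline*}
\end{lemma}

\begin{proof}
Consider the map $(x,y)\mapsto(z,v)=(\alpha x+\beta y,\ \alpha b(y)-\beta a(x))$. Its Jacobian is $\alpha^2b'(y)+\beta^2a'(x)>0$. On each line $z=\mathrm{const}$, the coordinate $v$ decreases strictly from $+\infty$ to $-\infty$ as $x$ increases. So the map is a diffeomorphism of $\R^2$.

By rotation invariance of the Gaussian density, $r(z)\gamma(v)=\rho\,\gamma(a)\gamma(b)$. Put
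\[
P=p(x)q(y),\qquad M_1=\rho\,\gamma(a(x))\,q(y),\qquad M_2=\rho\,p(x)\,\gamma(b(y)).
\]
Changing variables in $\iint r(z)\gamma(v)\dd z\dd v=1$ gives
\begin{equation}\label{eq:mass}
\alpha^2\iint M_1+\beta^2\iint M_2=1 .
\end{equation}
Both $a(X)$ and $\alpha a(X)+\beta b(Y)$ are standard Gaussian. Since $P/M_1=a'/\rho$,
\begin{align*}
\iint P\log\frac P{M_1}&=\E\log p(X)-\E\log\gamma(a(X))-\E\log r(Z)+\E\log\gamma\big(\alpha a(X)+\beta b(Y)\big)\\
&=h(Z)-h(X),
\end{align*}
where each term is finite. In the same way, $\iint P\log(P/M_2)=h(Z)-h(Y)$. With \eqref{eq:mass}, this yields
\[
\Delta=\alpha^2\iint\Big(P\log\frac P{M_1}-P+M_1\Big)+\beta^2\iint\Big(P\log\frac P{M_2}-P+M_2\Big).
\]
The lemma follows from the inequality $u\log u-u+1\ge(\sqrt u-1)^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:epi}}\label{app:epi}
Let $\eta>0$ be any number with $\Delta\le\alpha^2\beta^2\eta^2$. We must find two Gaussians of equal variance within Hellinger distance $C\eta$ of $X$ and $Y$. Since $H^2\le2$, we may assume that $\eta$ is below a small universal constant. Every step is symmetric under the exchange of $(X,\alpha)$ and $(Y,\beta)$, and we write it for $X$.

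\medskip\noindent\textbf{I. A common slope.}
Let $D(u,v)=\min\{1,|\log(u/v)|\}$. This is a metric on $(0,\infty)$, and $D(u,v)\lesssim|1-\sqrt{v/u}|$. The first integral in Lemma~\ref{lem:id} equals $\E(1-\sqrt{\rho(X,Y)/a'(X)})^2$, and similarly for the second. Hence
\[
\E D\big(a'(X),\rho(X,Y)\big)^2+\E D\big(b'(Y),\rho(X,Y)\big)^2\lesssim\eta^2,
\]
and so $\E D(a'(X),b'(Y))^2\lesssim\eta^2$. By independence, there is $y_0$ such that $\tau=b'(y_0)$ satisfies $\E D(a'(X),\tau)^2\lesssim\eta^2$. The triangle inequality gives $\E D(b'(Y),\tau)^2\lesssim\eta^2$ as well.

Multiplying both $X$ and $Y$ by $\tau$ changes neither side of the theorem, and it divides $a'(X)$ and $b'(Y)$ by $\tau$. We may therefore assume $\tau=1$. Define
\[
U=\{x:\tfrac12\le a'(x)\le2\},\qquad V=\{y:\tfrac12\le b'(y)\le2,\ |b(y)|\le1\}.
\]
Then $p\le1$ on $U$ and $q\le1$ on $V$. Moreover,
\begin{equation}\label{eq:U}
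p(U^c)\lesssim\eta^2,\qquad\int_U\gamma(a)\big(\sqrt{a'}-1\big)^2\lesssim\eta^2,\qquad\int_U|p-\gamma(a)|\lesssim\eta,\qquad q(V)\ge0.6 .
\end{equation}
The last bound uses $\Phi(1)-\Phi(-1)>0.68$. We record the errors in two functions:
\[
F(x)=a'(x)\mathbf 1_{U^c}(x),\qquad R(x)=\frac1{\beta^2}\int q(y)\Big(\sqrt{a'(x)}-\sqrt{\rho(x,y)}\Big)^2\dd y .
\]
By \eqref{eq:U} and Lemma~\ref{lem:id},
\begin{equation}\label{eq:budget}
\int\gamma(a)\,(F+R)\lesssim\eta^2 .
\end{equation}

\medskip\noindent\textbf{II. Propagation along lines.}
Define
\[
\omega_q(\ell)=\sup_{|k|\le\ell}\|q-q(\cdot-k)\|_{L^1},
\]
and define $\omega_p$ likewise. Put
\[
\Theta(x,x')=\big(1+\max\{|a(x)|,|a(x')|\}\big)\big(|x-x'|+|a(x)-a(x')|\big).
\]

\begin{lemma}\label{lem:prop}
Suppose that $\omega_q(\ell)\le\frac1{10}$. Let $x\in U$ and $x'\notin U$ satisfy $|x-x'|\le\ell$. Put $N=\lceil1/\beta\rceil$ and $x_i=x+\frac iN(x'-x)$. Then
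\begin{equation}\label{eq:star}
1\ \lesssim\ e^{40\Theta(x,x')}\Big(F(x')+\frac1{N+1}\sum_{i=0}^NR(x_i)\Big).
\end{equation}
\end{lemma}

\begin{proof}
We first take a single step, from an arbitrary point $u$ to $u+t$ with $0<|t|\le\beta\ell$. Let $k=\alpha t/\beta$, so that $|k|\le\ell$. The function $\mu(y)=\min\{q(y),q(y-k)\}$ has integral at least $0.95$. Let
\[
\Gamma=\big\{y:\ y\in V,\ y-k\in V,\ |b(y)-b(y-k)|\le40|k|\big\}.
\]
Each of the first two conditions removes $\mu$-mass at most $0.4$. For the third, let $\bar b$ be $b$ clipped to $[-1,1]$. By monotonicity, $\int|\bar b(y)-\bar b(y-k)|\dd y=2|k|$. On $V$ we have $b=\bar b$ and $\mu\le1$. By Markov's inequality, the third condition removes further mass at most $0.05$. Hence $\mu(\Gamma)\ge0.1$.

Fix $y\in\Gamma$. The numerator of $\rho$ takes the same value at $(u,y)$ and at $(u+t,y-k)$. Let $\zeta,\zeta'$ be the corresponding arguments of $\gamma$ in the denominator. Then
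\[
|\zeta-\zeta'|\le|a(u+t)-a(u)|+40|t|,\qquad|\zeta+\zeta'|\le2+|a(u)|+|a(u+t)| .
\]
Thus $|\zeta^2-\zeta'^2|/4\le20\,\Theta(u,u+t)$, and
\[
\sqrt{\rho(u+t,y-k)}\ge e^{-20\Theta(u,u+t)}\sqrt{\rho(u,y)} .
\]
It follows that
\begin{multline*}
\sqrt{a'(u+t)}\ge e^{-20\Theta(u,u+t)}\sqrt{a'(u)}\\
-\Big|\sqrt{a'(u)}-\sqrt{\rho(u,y)}\Big|-\Big|\sqrt{a'(u+t)}-\sqrt{\rho(u+t,y-k)}\Big|.
\end{multline*}
Average over $y\in\Gamma$ with density $\mu/\mu(\Gamma)$. This density is at most $10q(y)$ and at most $10q(y-k)$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:step}
\sqrt{a'(u+t)}\ge e^{-20\Theta(u,u+t)}\sqrt{a'(u)}-4\beta\Big(\sqrt{R(u)}+\sqrt{R(u+t)}\Big).
\end{equation}

Now apply \eqref{eq:step} along $x_0,\dots,x_N$. Each step has length at most $\ell/N\le\beta\ell$. Since $a$ is monotone, $\sum_i\Theta(x_i,x_{i+1})\le\Theta(x,x')$. Since $\beta(N+1)\le3$, we obtain
\begin{align*}
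e^{-20\Theta(x,x')}\sqrt{a'(x)}&\le\sqrt{a'(x')}+8\beta\sum_{i=0}^N\sqrt{R(x_i)}\\
&\le\sqrt{a'(x')}+24\Big(\frac1{N+1}\sum_{i=0}^NR(x_i)\Big)^{1/2}.
\end{align*}
Here $a'(x)\ge\frac12$ and $a'(x')=F(x')$. Squaring proves \eqref{eq:star}.
\end{proof}

\medskip\noindent\textbf{III. From small scales to scale one.}
Put $\ell_0=\frac1{100}$. We claim that, for $\eta$ small enough,
\begin{equation}\label{eq:boot}
\ell\le\ell_0\ \text{ and }\ \omega_q(\ell)\le\tfrac1{10}\qquad\Longrightarrow\qquad\omega_p(\ell)\le\tfrac1{20}.
\end{equation}
Fix $|t|\le\ell$. Let $J_3$ be the interval $\{|a|\le3\}$, and let $\Omega$ be the set of $x$ such that both $x$ and $x+t$ belong to $U\cap J_3$. We cover $\Omega^c$ by three sets.
\begin{enumerate}
\item[(i)] The complement of $U\cap J_3$ has $p$-mass at most $2\bar\Phi(3)+C\eta^2$.
\item[(ii)] The points $x\in U\cap J_3$ with $x+t\notin J_3$ lie in an interval of length $|t|$. Since $p\le1$ on $U$, they have $p$-mass at most $|t|$.
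\item[(iii)] If $x\in U\cap J_3$ and $x+t\in J_3\setminus U$, then \eqref{eq:star} applies with $\Theta\le28$ and with every $x_i\in J_3$. Integrating in $x$ shows that these points have Lebesgue measure, and hence $p$-mass, at most $C\int_{J_3}(F+R)$. This is $O(\eta^2)$ by \eqref{eq:budget}, because $\gamma(a)\ge\gamma(3)$ on $J_3$.
\end{enumerate}
On $\Omega$ we compare $p$ with $\gamma(a)$ at both $x$ and $x+t$. The function $\gamma(a)$ is unimodal with total variation $2\gamma(0)<1$, so $\int|\gamma(a(x))-\gamma(a(x+t))|\dd x\le|t|$. By \eqref{eq:U},
\[
\int_\Omega|p(x)-p(x+t)|\dd x\le|t|+C\eta .
\]
Altogether,
\[
\|p-p(\cdot+t)\|_{L^1}=2\int\big(p(x)-p(x+t)\big)_+\dd x\le4\bar\Phi(3)+4|t|+C\eta\le0.046+C\eta .
\]
This proves \eqref{eq:boot}. By symmetry, \eqref{eq:boot} also holds with $p$ and $q$ exchanged.

The function $\omega=\max\{\omega_p,\omega_q\}$ is continuous, because translation is continuous in $L^1$, and $\omega(0)=0$. By \eqref{eq:boot}, it takes no value in $(\frac1{20},\frac1{10}]$ on $[0,\ell_0]$. Therefore $\omega(\ell_0)\le\frac1{20}$, and Lemma~\ref{lem:prop} applies with $\ell=\ell_0$.

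\medskip\noindent\textbf{IV. The gaps have small weight.}
Call an interval $I$ a \emph{window} if
\[
\int_I(1+|a|)(1+a')=\ell_0 .
\]
On a window we have $|I|\le\ell_0$ and $\Theta\le2\ell_0$, and $\gamma(a)$ varies by a factor of at most $2$. For $\theta\in[0,1]$,
\[
\iint_{I\times I}R\big((1-\theta)x+\theta x'\big)\dd x\dd x'\le2|I|\int_IR,
\]
as one sees by integrating first in a variable whose coefficient is at least $\frac12$. Integrating \eqref{eq:star} over $(I\cap U)\times(I\setminus U)$ therefore gives
\[
|I\cap U|\cdot|I\setminus U|\lesssim|I|\int_I(F+R).
\]
One of the two factors on the left is at least $|I|/2$, so the other is at most $C\int_I(F+R)$.

Let $\nu$ be the measure with density $\gamma(a)(1+a')$. We have $1+a'\le3$ on $U$ and $1+a'=1+F$ outside $U$. Consequently, for every window,
\begin{equation}\label{eq:window}
\min\{\nu(I\cap U),\ \nu(I\setminus U)\}\le C\int_I\gamma(a)(F+R)\le C_1\eta^2,
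\end{equation}
with $C_1$ universal. Define $s_0$ by
\begin{equation}\label{eq:s0}
\frac{\gamma(s_0)}{1+s_0}=\frac{4C_1\eta^2}{\ell_0}.
\end{equation}
For small $\eta$ we have $s_0\ge1$. Let $J$ be the compact interval $\{|a|\le s_0\}$.

Every window $I\subset J$ satisfies $\nu(I)\ge\ell_0\gamma(s_0)/(1+s_0)=4C_1\eta^2$. By \eqref{eq:window}, the ratio $\nu(I\cap U)/\nu(I)$ does not lie in $(\frac14,\frac34)$. The ratio changes continuously as the window slides through $J$. So it is at most $\frac14$ for all windows in $J$, or at least $\frac34$ for all of them.

Cover $J$ by windows contained in $J$, with almost every point covered at most twice. Sum the first inequality of \eqref{eq:window} over this cover and use \eqref{eq:budget}. In the first case we would get $\nu(J\cap U)\lesssim\eta^2$. This is impossible for small $\eta$, since $\nu(J\cap U)\ge p(J\cap U)\ge0.6$. Hence the second case holds, and $\nu(J\setminus U)\lesssim\eta^2$. Using $(\sqrt{a'}-1)^2\le1+a'$ outside $U$ and \eqref{eq:U} on $U$, we conclude that
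\begin{equation}\label{eq:xi}
\xi:=\int_J\gamma(a)\big(\sqrt{a'}-1\big)^2\lesssim\eta^2 .
\end{equation}

\medskip\noindent\textbf{V. Final derivation of the Hellinger bound.}
We use the following elementary bounds for $s\ge0$:
\begin{equation}\label{eq:tails}
\int_0^s\frac{\mathrm du}{\gamma(u)}\lesssim\frac1{(1+s)\gamma(s)},\qquad\int_s^\infty(1+u)^k\gamma(u)\dd u\lesssim(1+s)^{k-1}\gamma(s)\quad(k=0,1,2).
\end{equation}
Let $T=a^{-1}$, $m=T(0)$, $f(s)=T(s)-m-s$ and $g=|\sqrt{T'}-1|$. Substituting $x=T(s)$ in \eqref{eq:xi} shows that $\xi=\int_{-s_0}^{s_0}g^2\gamma$. Also $|f'|\le g^2+2g$. For $0\le s\le s_0$ we thus have $|f|\le f_1+2f_2$, where
\[
f_1(s)=\int_0^sg^2,\qquad f_2(s)=\int_0^sg .
\]
On this range, \eqref{eq:s0} and \eqref{eq:xi} give $\xi\lesssim\gamma(s)/(1+s)$. Hence
\begin{equation}\label{eq:point}
f_1(s)\le\frac\xi{\gamma(s)}\lesssim\frac1{1+s},\qquad f_2(s)\le\Big(\xi\int_0^s\frac1\gamma\Big)^{1/2}\lesssim\frac1{1+s}.
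\end{equation}
By \eqref{eq:point}, Fubini's theorem and \eqref{eq:tails},
\[
\int_0^{s_0}(1+s)^2f_1^2\,\gamma\lesssim\int_0^{s_0}(1+s)f_1\,\gamma\lesssim\int_0^{s_0}g^2\gamma\le\xi .
\]
Next, write $f_2^2(s)=2\int_0^sf_2g$. Fubini's theorem, \eqref{eq:tails} and Cauchy--Schwarz give
\[
K:=\int_0^{s_0}(1+s)^2f_2^2\,\gamma\lesssim\int_0^{s_0}(1+s)f_2\,g\,\gamma\le\sqrt{K\xi},
\]
so $K\lesssim\xi$. Negative $s$ are treated identically. We have shown that
\begin{equation}\label{eq:f}
\sup_{|s|\le s_0}(1+|s|)|f(s)|\lesssim1,\qquad\int_{-s_0}^{s_0}(1+|s|)^2f^2\gamma\lesssim\eta^2 .
\end{equation}

We can now compare $p$ with $\gamma(\cdot-m)$. On $J$,
\begin{align*}
\int_J\Big(\sqrt{p(x)}-\sqrt{\gamma(x-m)}\Big)^2\dd x
&=\int_{-s_0}^{s_0}\Big(1-\sqrt{T'}\,e^{-sf/2-f^2/4}\Big)^2\gamma\dd s\\
&\lesssim\int_{-s_0}^{s_0}\big(g^2+(1+|s|)^2f^2\big)\gamma\dd s\ \lesssim\ \eta^2,
\end{align*}
because the exponent is bounded by \eqref{eq:f}. The integral over $J^c$ is at most the sum of the two tail masses, namely
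\[
2\bar\Phi(s_0)+\bar\Phi\big(s_0+f(s_0)\big)+\bar\Phi\big(s_0-f(-s_0)\big).
\]
Since $|f(\pm s_0)|\lesssim1/(1+s_0)$, this is at most $C\gamma(s_0)/(1+s_0)\lesssim\eta^2$.

Thus $H^2(X,\cN(m,1))\lesssim\eta^2$. By symmetry, $H^2(Y,\cN(m',1))\lesssim\eta^2$ for some $m'$. Letting $\eta^2$ decrease to $\Delta/(\alpha^2\beta^2)$ completes the proof.\qed

\section{Other proofs}
\subsection{Proof of Theorem~\ref{thm:ica}}\label{app:ica}
\begin{lemma}\label{lem:row}
If the sources satisfy Assumption~\ref{ass} and have finite entropies, then every unit vector $w$ satisfies
\[
\Delta(w;S)\ge c\sum_jw_j^2(1-w_j^2)\,\delta_j^2 .
\]
\end{lemma}

\begin{proof}
Let $c_0$ be the constant of Theorem~\ref{thm:epi}. Drop the zero coefficients, absorb the signs into the sources, and order the indices so that $w_1\ge w_2\ge\dots>0$. If only one coefficient remains, there is nothing to prove.

Take any collection of disjoint pairs $\{j-1,j\}$. Merge each pair into the variable
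\[
\frac{w_{j-1}S_{j-1}+w_jS_j}{\sqrt{w_{j-1}^2+w_j^2}} .
\]
Apply \eqref{eq:stam} to the merged variables together with the unpaired ones, and apply Theorem~\ref{thm:epi} inside each pair. This gives
\[
\Delta(w;S)\ge c_0\sum_{\text{pairs}}\frac{w_{j-1}^2w_j^2}{w_{j-1}^2+w_j^2}\,\delta_j^2\ge\frac{c_0}2\sum_{\text{pairs}}w_j^2\delta_j^2 .
\]
Use this once for the pairs with $j$ even and once for those with $j$ odd. Adding the two bounds,
\[
\sum_{j\ge2}w_j^2\delta_j^2\le\frac4{c_0}\Delta(w;S).
\]
Finally, merge all the indices $j\ge2$ into one variable. Apply Theorem~\ref{thm:epi} to $S_1$ and this variable, and apply \eqref{eq:stam} inside it. This gives $w_1^2(1-w_1^2)\delta_1^2\le\Delta(w;S)/c_0$. The lemma follows with $c=c_0/5$.
\end{proof}

\paragraph{The first inequality, for finite entropies.}
Let $B_i$ be the rows of $B$. In both cases of the theorem, $\sum_{i,j}B_{ij}^2h(S_j)=\sum_jh(S_j)$. Therefore
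\[
I(BS)=\sum_ih\big((BS)_i\big)-\sum_jh(S_j)-\log|\det B|=\sum_i\Delta(B_i;S)-\log|\det B| .
\]
Lemma~\ref{lem:row} gives the first inequality of \eqref{eq:main}.

\paragraph{The first inequality, for general sources in case (a).}
Let $S^t=S+\sqrt t\,G$, with $G$ an independent standard Gaussian vector. The coordinates of $S^t$ have finite entropies. Since $BG$ has independent coordinates, the data processing inequality gives $I(BS^t)\le I(BS)$. It remains to show that $\liminf_{t\to0}\delta(S_j^t)\ge\delta_j$.

We may assume that this lower limit is below $\sqrt2$. Choose $t_k\to0$ and Gaussian laws $Q_k$ such that $H(S_j^{t_k},Q_k)$ tends to the lower limit. The laws of $S_j^{t_k}$ are tight, so the $Q_k$ eventually put mass bounded away from zero on a fixed compact interval. Their means and variances are therefore bounded. A subsequence converges weakly to a Gaussian law, possibly a point mass. The claim follows from the joint weak lower semicontinuity of the Hellinger distance.

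\paragraph{The second inequality.}
Let $\sigma_k$ be the singular values of $B$, and let $O$ be the orthogonal factor in its polar decomposition. Since $\sum_k\sigma_k^2=d$,
\[
2\log\frac1{|\det B|}=\sum_k\big(\sigma_k^2-1-2\log\sigma_k\big)\ge\sum_k(\sigma_k-1)^2=\|B-O\|_F^2\ge\sum_jn_j^2,
\]
where $n_j=\big|\|Be_j\|-1\big|$. Call an entry \emph{large} if $B_{ij}^2>\frac34$. Let $s_j$ be the norm of column $j$ after its large entries are removed. Then
\[
s_j^2\le4\sum_iB_{ij}^2(1-B_{ij}^2).
\]

Suppose that $s_j+n_j<\frac15$. Then column $j$ has exactly one large entry. Indeed, having none would give $s_j+n_j\ge1$, and having two would give $n_j\ge\sqrt{3/2}-1>\frac15$. If this entry is in row $i$, then $1-n_j-s_j\le|B_{ij}|\le1$. Set $\Pi e_j=\mathrm{sign}(B_{ij})e_i$, so that $\|(B-\Pi)e_j\|\le2(s_j+n_j)$.

A row contains at most one large entry, so these choices extend to a signed permutation $\Pi$. Each remaining column satisfies $\|(B-\Pi)e_j\|\le2+n_j\le11(s_j+n_j)$. Since $\delta_j^2\le2$,
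\[
\cE(B)\lesssim\sum_j\delta_j^2s_j^2+\sum_jn_j^2\lesssim\sum_{i,j}\delta_j^2B_{ij}^2(1-B_{ij}^2)+\log\frac1{|\det B|}.
\]
This is the second inequality of \eqref{eq:main}.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
Fix a nonzero smooth function $\varphi$ supported in $[0,1]$, with $|\varphi|\le\frac12$ and $\int x^k\varphi\gamma=0$ for $k=0,1,2$. Let $S_j$ have density $(1+t_j\varphi)\gamma$. It has mean zero and variance one, and $\delta_j\lesssim t_j$.

For the reverse bound, suppose that a Gaussian law is within total variation distance $\epsilon$ of $S_j$. We show that $t_j\lesssim\epsilon$, and we may assume that $\epsilon$ is small. The distribution function of this Gaussian is within $\epsilon$ of $\Phi$ at the points $-1$ and $0$. So its mean is $O(\epsilon)$ and its variance is $1+O(\epsilon)$, and it is within total variation distance $O(\epsilon)$ of $\cN(0,1)$. The triangle inequality gives $t_j\lesssim\epsilon$. Hence $t_j\lesssim\delta_j$.

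For every signed permutation $\Pi$, we have $I(BS)=I(\Pi^TBS)\le\KL(\Pi^TBS\|S)$. It therefore suffices to prove, for all orthogonal $B$, that
\begin{equation}\label{eq:upper}
\KL(BS\|S)\lesssim\sum_jt_j^2(1-B_{jj})=\frac12\sum_jt_j^2\|Be_j-e_j\|^2 .
\end{equation}
Let $\psi_j=\log(1+t_j\varphi)$. Its first two derivatives are uniformly $O(t_j)$. The Gaussian factors cancel in the likelihood ratio, so
\[
\KL(BS\|S)=\sum_j\big[\E\psi_j(S_j)-\E\psi_j((BS)_j)\big].
\]

In $(BS)_j$, replace the sources $S_k$ with $k\ne j$ by independent standard Gaussians, one at a time. Since $\varphi\gamma$ integrates affine functions to zero, Taylor's theorem shows that replacing $S_k$ changes the expectation by $O(t_jt_kB_{jk}^2)$. By orthogonality, these errors sum to at most a constant times
\[
\sum_{j\ne k}t_jt_kB_{jk}^2\le\frac12\sum_{j\ne k}(t_j^2+t_k^2)B_{jk}^2=\sum_jt_j^2(1-B_{jj}^2)\le2\sum_jt_j^2(1-B_{jj}).
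\]
After the replacements, $(BS)_j$ has become $uS_j+\sqrt{1-u^2}\,G$, where $u=B_{jj}$. Let hats denote coefficients in the orthonormal Hermite basis. By Mehler's formula and the bound $0\le1-u^k\le k(1-u)$,
\begin{align*}
\E\psi_j(S_j)-\E\psi_j\big(uS_j+\sqrt{1-u^2}\,G\big)&=t_j\sum_{k\ge1}(1-u^k)\,\hat\varphi(k)\hat\psi_j(k)\\
&\le t_j(1-u)\,\|\varphi'\|_{L^2(\gamma)}\|\psi_j'\|_{L^2(\gamma)}\ \lesssim\ t_j^2(1-u).
\end{align*}
This proves \eqref{eq:upper}.\qed

\subsection{Proofs of the Corollaries}\label{app:cors}
\begin{proof}[Proof of Corollary~\ref{cor:lik}]
The image of $Q$ under $W$ is a product measure, so $\KL(X\|Q)\ge I(WAS)$. Now apply Theorem~\ref{thm:ica}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:causal}]
Let $B$ have first row $(\alpha,\beta)$, and let its second row be $(1-\theta\alpha,-\theta\beta)$ normalized to unit length. It is invertible because $\beta\ne0$. As above, $\KL(X\|Q)\ge I(BS)$. All the terms in the middle expression of \eqref{eq:main} are nonnegative, and those of the first row give the claim.
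\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
Half-spaces in $\R^d$ have VC dimension $d+1$. By the VC inequality \citep[Section 8.3]{vershynin} and the bounded differences inequality, with probability at least $1-e^{-d}$ the empirical and true probabilities of all half-spaces differ by at most $\epsilon=C\sqrt{d/n}$. We work on this event. The hypothesis $n\ge Cd$ ensures that $\epsilon\le1/e$ and $L\ge2$. Fix a unit vector $w$, let $Y=w^TX$, and let $\bar Y$ be $Y$ clipped to $[-L,L]$. Note that $\E Y^2\le1$.

\emph{Clipping.} The event $\{|Y|>L\}$ has probability $\pi\le L^{-2}$. Conditioning on its indicator lowers each of $h(Y+G)$ and $h(\bar Y+G)$ by at most the binary entropy of $\pi$. Off the event, the two conditional laws agree. On the event, both conditional entropies lie between $h(G)$ and $h(G)+\frac12\log(1+1/\pi)$. Hence
\[
|h(Y+G)-h(\bar Y+G)|\lesssim L^{-2}\log L .
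\]

\emph{Sampling.} The distribution function of $\bar Y$ and its empirical version differ by at most $\epsilon$. After convolution with $\gamma$, the two densities differ pointwise by at most $\epsilon\|\gamma'\|_{L^1}\le\epsilon$, and both are at most $1$. The region $|x|\le2L$ thus contributes $O(L\epsilon\log\frac1\epsilon)$ to the difference of their entropies. For $|x|>2L$, both densities are at most $\gamma(|x|-L)$, and this region contributes $O(L^{-2})$.

With $L=(n/d)^{1/6}$, we conclude that
\[
\kappa:=\sup_{\|w\|=1}\big|\hat h(w)-h(w^TX+G)\big|\lesssim\Big(\frac dn\Big)^{1/3}\log\frac nd .
\]
Let $\tilde S$ be $S$ plus an independent standard Gaussian vector. For orthogonal $W$,
\[
I(WA\tilde S)=\sum_ih(w_i^TX+G)-\sum_jh(\tilde S_j),
\]
and this vanishes at $W=A^T$. The minimizer $\hat W$ therefore satisfies $I(\hat WA\tilde S)\le2d\kappa$. Theorem~\ref{thm:ica}(a), applied to $\tilde S$, finishes the proof.
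\end{proof}

\end{document}
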